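# Additive Costs of Degree and Noise in Gaussian Graphical Models with Known, Independent Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many contaminated observations are needed to recover a Gaussian graphical model on $d$ variables. The graph has degree at most $b$, and its nonzero partial correlations are at least $\kappa$ in magnitude. The errors are Gaussian with known diagonal covariance $\Sigma_u\preceq\Lambda\Sigma_x$, and the bounds $b,\kappa,\Lambda$ are given. No condition number or incoherence bound is assumed. With $M=(1+\Lambda)^2/\kappa^2$, we prove that a sample size of order
$$\Big(M+\frac{b}{\log(2+b/M)}\Big)\log d$$
suffices for exact recovery. The cost of the noise is therefore added to the cost of the degree and does not multiply it. For $\kappa\le1/2$, a sample size of order $(M+b/\log(2+b))\log d$ is necessary in the worst case. The bounds agree up to constants when $M\ge b$, and when $M\le b^{1-\epsilon}$ for fixed $\epsilon>0$. They never differ by more than a factor of order $\log(2+b)$. The additive bound can fail when the known errors are correlated. Our procedure is an exhaustive search and is not computationally efficient.

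## 1 Introduction

The conditional dependencies of a Gaussian vector are the nonzero off-diagonal entries of its precision matrix. In gene expression studies there are usually more variables than subjects. It then matters how many subjects are needed to find these entries, and which features of the network determine that number.

For clean data, guarantees for the graphical lasso [19] and CLIME [4] involve incoherence or matrix norm conditions. The lower bounds of Wang, Wainwright and Ramchandran [21] involve only the dimension $d$, the degree $b$ and the smallest nonzero partial correlation $\kappa$. They are of order $\kappa^{-2}\log d$ and $b\log(d/b)/\log(1+b\kappa)$. Misra, Vuffray and Lokhov [17] showed that $O(b\kappa^{-2}\log d)$ observations suffice with no further condition. This is the best published bound we know for general models. Kelner, Koehler, Meka and Moitra [12] obtained $O(\kappa^{-2}\log d)$ for attractive models.

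Measurement error generally makes the precision matrix of the observed variables dense. Byrd, Nghiem and McGee [3] proposed a correction for independent Gaussian errors of known variance, combining imputation [13] with a spike-and-slab estimator [8]. Their consistency statement assumes $\|\Omega_x\|\le B$. Its proof also uses row-sum bounds on the covariance and on an inverse Hessian, and at least of order $b^2\log d$ observations. Other corrections subtract the error covariance from the sample covariance and require restricted eigenvalue conditions [5, 14]. For unknown error variances, partial identification results are available [11, 16, 22]. These works leave open what measurement error must cost in the model of [3].

We answer this question up to constants, apart from a narrow parameter range in which a factor of at most order $\log b$ remains. Take $\Sigma_u=\sigma^2I$ and $\|\Omega_x\|\le B$. Theorem 2 shows that
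$$O\Big(\Big(\frac{(1+\sigma^2B)^2}{\kappa^2}+b\Big)\log d\Big)$$
observations suffice, however small the least eigenvalue of $\Omega_x$ is. The second term improves by a logarithmic factor when it dominates. The error enters only by replacing $\kappa$ with $\kappa/(1+\sigma^2B)$, and at $\sigma=0$ the bound improves on [17]. Theorem 3 gives the lower bound. Theorem 4 shows that independence of the errors cannot be dropped.

The proof builds on several existing ideas. Our correction rescales the sample covariance before subtracting the error covariance. It is a resolvent estimator of the kind developed by Girko [9] and Mestre [15], and is related to Fuller's modified estimators [7]. We compare models through pairwise tests, as in the work of Le Cam and Birgé [2]. We count neighborhoods with the perceptron argument [18], which was used for covering numbers in [23]. What is needed in addition is an analysis in which the noise level never multiplies the size of a neighborhood, even though the conditional variances are unknown.

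## 2 Contaminated Gaussian Graphical Models

We observe $n$ independent copies of $w=x+u$, where $x\sim\mathcal N_d(0,\Sigma_x)$ and $u\sim\mathcal N_d(0,\Sigma_u)$ are independent. Write $\Omega_x=\Sigma_x^{-1}=(\omega_{ij})$. The graph joins $i\ne j$ when $\omega_{ij}\ne0$, and $\Gamma_i$ denotes $i$ together with its neighbors. Fix $1\le b\le d-1$, $0<\kappa<1$ and $\Lambda\ge0$.

**Assumption 1.** The graph has degree at most $b$, and $|\omega_{ij}|\ge\kappa\sqrt{\omega_{ii}\omega_{jj}}$ on every edge.

**Assumption 2.** The matrix $\Sigma_u=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ is known, and $\Sigma_u\preceq\Lambda\Sigma_x$.

For $\Sigma_u=\sigma^2I$, the last condition is $\sigma^2\|\Omega_x\|\le\Lambda$. Let $\mathcal P$ be the class of positive definite precision matrices satisfying both assumptions for the given $\Sigma_u$. Put
$$L=1+\Lambda,\qquad M=L^2/\kappa^2 .$$

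We write $\|v\|_A^2=v^\top Av$, $|v|$ for the Euclidean norm, and $A_U$ for the principal submatrix on $U$. Vectors indexed by $U$ are extended by zero. The uncentered sample covariance is $S$. The letters $c,C$ denote positive absolute constants that may change from line to line.

Consider the normalized row $y=\Omega_xe_i/\sqrt{\omega_{ii}}$. It is supported on $\Gamma_i$ and satisfies
$$\Sigma_xy=e_i/\sqrt{\omega_{ii}},\qquad \|y\|_{\Sigma_x}=1,\qquad y_i=\sqrt{\omega_{ii}},\qquad |y_j|\ge\kappa\sqrt{\omega_{jj}}\quad(j\in\Gamma_i).\tag{1}$$
The Cauchy–Schwarz inequality and the Schur complement formula give, for all $v$ and $U$,
$$|v_j|\le\sqrt{\omega_{jj}}\,\|v\|_{\Sigma_x},\qquad (\Sigma_{x,U})^{-1}\preceq\Omega_{x,U}.\tag{2}$$
Because $\Sigma_u$ is diagonal, the total noise in a neighborhood has a bound that does not involve its size:
$$\sum_{j\in\Gamma_i}\sigma_j^2\omega_{jj}\le\kappa^{-2}\,y^\top\Sigma_uy\le\Lambda/\kappa^2.\tag{3}$$

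The usual correction $S-\Sigma_u$ does not exploit (3). Take $d=b+1$, $\Omega_x=I+\mathbf 1\mathbf 1^\top$ and $\Sigma_u=\sigma^2I$, with $\Lambda=\sigma^2(b+2)=\sqrt b$. Evaluating $S^{-1}$ along $\mathbf 1$ shows that $S\succeq\Sigma_u$ requires a $\chi^2_{n-b}$ variable to be at least $n\Lambda/(1+\Lambda)$. For $b<n\le b^{3/2}/2$, the probability of this tends to zero as $b\to\infty$. The procedure below needs only $O(b\log b)$ observations in this example.

## 3 The Rescaled Tournament Procedure

### 3.1 The Rescaled Correction

We begin with a fixed set of $p<n$ variables whose error covariance is $N\succeq0$. For a positive definite $p\times p$ matrix $S$, define
$$\phi(s)=s-1+\frac{p+\operatorname{tr}\{N(S/s-N)^{-1}\}}{n}$$
on the interval of $s>0$ where $S/s\succ N$. The function $\phi$ is continuous, and $\phi(s)-s$ is nondecreasing. Also, $\phi$ is negative near zero and tends to infinity at the right end of the interval. It therefore has a unique root $\hat s$. Set
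$$\hat A=S/\hat s,\qquad \hat\Sigma=\hat A-N.\tag{4}$$
By construction $\hat\Sigma$ is positive definite.

We compare positive definite matrices in the Thompson metric,
$$\operatorname{dist}(S,S')=\min\{t\ge0:\ e^{-t}S\preceq S'\preceq e^tS\}.$$

**Lemma 1.** *If $\hat A,\hat A'$ are computed from $S,S'$ with the same $N$, then $\operatorname{dist}(\hat A,\hat A')\le2\operatorname{dist}(S,S')$.*

*Proof.* Let $t=\operatorname{dist}(S,S')$ and $s=e^{-t}\hat s'$. Then $S/s\succeq S'/\hat s'\succ N$ and $s\le\hat s'$, so $\phi(s)\le0$. Hence $\hat s\ge e^{-t}\hat s'$. By symmetry $|\log(\hat s/\hat s')|\le t$, and the claim follows. ∎

**Theorem 1.** *There are absolute constants $C_0,C_1\ge1$ with the following property. Let $\Sigma\succ0$ and $N\succeq0$ be $p\times p$ matrices with $\Sigma+N\preceq\lambda\Sigma$, and put $\tau=\operatorname{tr}(N\Sigma^{-1})$. Let $g_1,\dots,g_J$ be fixed vectors with $g_j^\top\Sigma^{-1}g_j\le1$, and let $\ell\ge\max(1,\log J)$. Suppose $S$ is computed from*
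$$n\ge C_0(p+\lambda\tau+\lambda^2\ell)$$
*independent observations of $\mathcal N_p(0,\Sigma+N)$. Then, with probability at least $1-e^{-2\ell}$:*

*(a) $\Sigma+N\preceq2\hat A$ and $\hat A\preceq2\lambda\hat\Sigma$.*

*(b) $|g_j^\top(\hat\Sigma^{-1}-\Sigma^{-1})g_{j'}|\le C_1\lambda\sqrt{\ell/n}$ for all $j,j'$.*

*(c) Every $v\in\mathbb R^p$ can be written as $v=v^{(1)}+v^{(2)}$ with*
$$\|v^{(1)}\|_\Sigma\le C_1\|v\|_{\hat\Sigma},\qquad \max_j|g_j^\top v^{(2)}|\le C_1\sqrt{\ell/n}\,\|v\|_{\hat A}.$$

The dimension $p$ is not multiplied by $\lambda$ in the sample size. The theorem does not assert that $\hat\Sigma$ and $\Sigma$ are within a constant factor of each other. Part (c) takes the place of such a comparison.

### 3.2 Typical Sets

Rounding $\Lambda$ up changes the bounds below by constant factors only, so in the construction we take $L$ to be an integer. For a failure probability $0<\delta\le1/4$, put
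$$\ell=\log(d/\delta),\qquad h=2C_1L\sqrt{\ell/n},\qquad r_0=64(C_1+1)^2 .$$

Let $\Omega=\Sigma^{-1}\in\mathcal P$ be a candidate model. Take a vertex $i$, a set $U\supseteq\Gamma_i$ with $|U\setminus\Gamma_i|\le b$, and an integer $0\le k\le L$. We reassign a fraction $k/L$ of the error to the signal:
$$N_k=(1-k/L)\Sigma_{u,U},\qquad \Sigma_k=\Sigma_U+(k/L)\Sigma_{u,U},\qquad \lambda_k=L/\max(1,k).$$
Then $\Sigma_k+N_k\preceq\lambda_k\Sigma_k$. Positive values of $k$ will be used to compare models with very different conditional variances. Call $(i,U,k)$ *admissible* for $\Omega$ if
$$\lambda_k\operatorname{tr}(N_k\Sigma_k^{-1})\le4r_0M.\tag{5}$$

Given a positive definite matrix on $U$, compute (4) from it with $N=N_k$. Let $\hat y=\hat\Sigma^{-1}\Sigma_ky$, where $y$ is the normalized $i$th row of $\Omega$. The *typical set* $\mathcal A(\Omega;i,U,k)$ consists of the matrices for which the following conditions hold.

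**Condition 1.** $\Sigma_U\preceq2\hat A$ and $\hat A\preceq2\lambda_k\hat\Sigma$.

**Condition 2.** $\|\hat y\|_{\hat\Sigma}^2\le2(1+k)$, and $|\hat y_j-y_j|\le h\sqrt{\omega_{jj}}$ for all $j\in U$.

**Condition 3.** Every $v\in\mathbb R^U$ is a sum of $v^{(1)},v^{(2)}\in\mathbb R^U$ with
$$\|v^{(1)}\|_\Sigma\le C_1\|v\|_{\hat\Sigma},\qquad |v^{(2)}_j|\le(h/L)\sqrt{\omega_{jj}}\,\|v\|_{\hat A}\quad(j\in U).$$

### 3.3 Graph Selection

Let $\Omega,\Omega'\in\mathcal P$ have different graphs. Define
$$r=\max_j\max\Big(\frac{\omega_{jj}}{\omega'_{jj}},\frac{\omega'_{jj}}{\omega_{jj}}\Big),\qquad k=\min(\lfloor r/r_0\rfloor,L).$$
If $k=0$, let $i$ be the first vertex with $\Gamma_i\ne\Gamma_i'$. Otherwise let $i$ be the first vertex attaining $r$. Put $U=\Gamma_i\cup\Gamma_i'$. These choices are symmetric in the two models.

The triple $(i,U,k)$ is admissible for both models. If $k=L$, then $N_k=0$. If $k<L$, then (2) and (3) give
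$$\operatorname{tr}(N_k\Sigma_k^{-1})\le\sum_{j\in U}\sigma_j^2\omega_{jj}\le(1+r)\Lambda/\kappa^2\le2r_0(k+1)L/\kappa^2,$$
which implies (5).

We say that $\Omega$ *beats* $\Omega'$ if
$$\operatorname{dist}\big(S_U,\mathcal A(\Omega;i,U,k)\big)<\operatorname{dist}\big(S_U,\mathcal A(\Omega';i,U,k)\big).$$
A *winner* is a member of $\mathcal P$ that beats every member with a different graph. All winners have the same graph, which we return as $\hat G$. If there is no winner, we return the empty graph.

To estimate the entries, apply (4) to each set $\Gamma_i$ of $\hat G$ with its full error covariance. Let $(\tilde\omega_{ij})_{j\in\Gamma_i}$ be row $i$ of the resulting $\hat\Sigma^{-1}$. Return any $\hat\Omega\in\mathcal P$ with graph $\hat G$ such that $|\tilde\omega_{ij}-\hat\omega_{ij}|\le h\sqrt{\hat\omega_{ii}\hat\omega_{jj}}$ for all $i$ and all $j\in\Gamma_i$. If there is none, return a fixed member of $\mathcal P$. The estimate is always positive definite.

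### 3.4 Sample Complexity of the Procedure

**Theorem 2.** *There is an absolute constant $C$ such that the following holds. Under Assumptions 1 and 2, let $0<\delta\le1/4$ and*
$$n\ge C\Big\{M\log(d/\delta)+\frac{b\log d}{\log(2+b/M)}\Big\}.\tag{6}$$
*Then, with probability at least $1-\delta$, the graph $\hat G$ is the true graph, and for all $i,j$,*
$$|\hat\omega_{ij}-\omega_{ij}|\le C(1+\Lambda)\sqrt{\frac{\omega_{ii}\omega_{jj}\log(d/\delta)}{n}}.$$

The proofs of Theorems 1 and 2 are in the Appendix. The main point is that the score of the true model depends on its competitor only through $(i,U,k)$. A vertex may have of order $d^b$ possible sets $U$, but few of them come from competitors whose typical set is close to that of the true model.

## 4 Optimality and Other Considerations

### 4.1 A Lower Bound

**Theorem 3.** *Let $\kappa\le1/2$, $B>0$, $\Sigma_u=\sigma^2I$ and $\Lambda=\sigma^2B$. Suppose an estimator recovers the graph with probability at least $3/4$ whenever Assumption 1 holds and $\|\Omega_x\|\le B$. Then*
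$$n\ge c\Big(M+\frac{b}{\log(2+b)}\Big)\log d .$$

The proof adapts the single-edge and clique ensembles of [21]. Together, Theorems 2 and 3 show that the minimax sample size for this class has order
$$M\log d\quad\text{if }M\ge b,\qquad\quad \Big(M+\frac b{\log(2+b)}\Big)\log d\quad\text{if }M\le b^{1-\epsilon}.$$
In the second case the constants depend only on $\epsilon>0$. In the remaining range the two bounds differ by a factor of at most $C\log(2+b)$, and we do not close this gap.

### 4.2 Correlated Errors

Diagonality of $\Sigma_u$ is used only in (3). The next result shows that Theorem 2 is false without it.

**Theorem 4.** *Let $b\ge49$ be odd, $d=b+1$, $\kappa=1/4$ and $\Lambda>0$. There is a known non-diagonal $\Sigma_u$ with the following property. Any estimator that recovers the graph with probability at least $3/4$, whenever Assumption 1 holds and $\Sigma_u\preceq\Lambda\Sigma_x$, requires $n\ge c(1+\Lambda)^2\sqrt b$.*

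At $\Lambda=\sqrt b$, correlated errors can thus require of order $b^{3/2}$ observations. Independent errors with the same parameters require $O(b\log b)$.

### 4.3 Computation and Tuning

The procedure takes $b$, $\kappa$ and $\Lambda$ as inputs. Any valid bounds may be used, with the corresponding sample size in (6). Every condition in Section 3 is semialgebraic in the data and the candidate matrices. Hence $\hat G$ is measurable, and $\hat\Omega$ can be selected measurably. The search ranges over all of $\mathcal P$, and we make no claim of polynomial running time.

## 5 Conclusion

With known, independent Gaussian errors satisfying $\Sigma_u\preceq\Lambda\Sigma_x$, a graph of degree $b$ and edge strength $\kappa$ can be recovered from $O(\{(1+\Lambda)^2/\kappa^2+b\}\log d)$ observations. The bound on $\|\Omega_x\|$ imposed in [3] is therefore the only spectral condition needed. For $\kappa\le1/2$, the noise term is unavoidable even when the graph has at most one edge.

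Two questions remain. One is the exact order of the degree term when $M$ is slightly smaller than $b$. The other is to identify classes of networks on which an efficient method attains the additive bound.

## 6 Appendix

### 6.1 Standard Facts

Let $Z$ be an $n\times p$ standard Gaussian matrix with $p\le n$. Facts F1–F4 can be found in [6, 20].

- **F1 (Gaussian concentration).** If a set has probability at least $1/2$, then $Z$ lies within Frobenius distance $x$ of it with probability at least $1-e^{-x^2/2}$. A $K$-Lipschitz function of $Z$ is $CK$-sub-Gaussian about its mean.
- **F2 (Talagrand's comparison and Chevet's inequality).** Let $E$ be a centered random matrix such that $\langle E,T\rangle$ is $K\|T\|_F$-sub-Gaussian for every $T$. For symmetric $R$ and a standard Gaussian matrix $G$, $\mathbb E\|RER\|\le CK\,\mathbb E\|RGR\|\le2CK\|R\|\|R\|_F$.
- **F3 (Hanson–Wright).** For a standard Gaussian vector $\xi$, we have $|\xi^\top Q\xi-\operatorname{tr}Q|\le C(\|Q\|_F\sqrt x+\|Q\|x)$ with probability at least $1-2e^{-x}$.
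- **F4 (Wishart matrices).** The singular values of $Z$ lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$. For a fixed unit vector $a$, $1/\{a^\top(Z^\top Z)^{-1}a\}$ is $\chi^2_{n-p+1}$.
- **F5 (Matrix functions).** The map $Z\mapsto(Z^\top Z)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm [1]. A Lipschitz scalar function applied to symmetric matrices is Lipschitz in Frobenius norm with the same constant.

### 6.2 Proof of Theorem 1

The statement is invariant under invertible linear changes of variables. We may therefore assume that $\Sigma+N=I$ and that both matrices are diagonal. Then $I/\lambda\preceq\Sigma\preceq I$, $|g_j|\le1$ and $S=Z^\top Z/n$. Put
$$R=(N\Sigma^{-1})^{1/2},\qquad s_0=1-\frac{p-1}n,\qquad A_s=S/s,\qquad V_s=A_s-N .$$
Note that $\|R\|^2\le\lambda$ and $\|R\|_F^2=\tau$. Each event below can be given failure probability at most $e^{-2\ell}/10$, including any union over $j,j'$, by enlarging its absolute constant. We choose $C_0$ last.

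**Step 1: the inverse sample covariance.** Let $\psi(x)=s_0x^{-2}$ on $[0.9,1.1]$, extended continuously as a constant on either side. Set $P=\psi(S^{1/2})$. By F5, $P$ is a $C/\sqrt n$-Lipschitz function of $Z$, and $0\preceq P\preceq2I$. By F4, outside an event of probability $2e^{-cn}$,
$$P=A_{s_0}^{-1},\qquad S\succeq I/2.\tag{7}$$

Rotation invariance gives $\mathbb EP=\mu I$. On (7), $P_{11}$ equals $(n-p+1)/\chi^2_{n-p+1}$. Since $P_{11}$ also concentrates about $\mu$, we have $|\mu-1|\le C/\sqrt n$. Let $E=P-\mu I$, so that $\|E\|\le2$. By F1 and F2, with the required probability,
$$\|R(P-I)R\|\le C\sqrt{\lambda\tau/n}+C\lambda\sqrt{\ell/n}\le\tfrac12.\tag{8}$$

Let $\mathcal V$ be spanned by the coordinates with $R_{ll}>1$. Its dimension is at most $\tau$. Define the symmetric convex set
$$\mathcal B=\{v:\ \max_j|g_j^\top v|\le C\sqrt{\ell/n}\}.$$
For a suitable $C$ and each fixed unit vector $x$, F1 gives $Ex\in\mathcal B$ with probability at least $1/2$. The Euclidean distance from $Ex$ to $\mathcal B$ is $C/\sqrt n$-Lipschitz in $Z$.

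Take a $1/2$-net of the unit sphere of $\mathcal V$ with at most $5^\tau$ points. By F1 and a union bound, this distance is at most $C\sqrt{(\tau+\ell)/n}\le\lambda^{-1/2}/2$ throughout the net. Twice the convex hull of the net contains the unit ball of $\mathcal V$. Hence
$$Ex\in2|x|\,\mathcal B+\{v:|v|\le\lambda^{-1/2}|x|\}\qquad\text{for all }x\in\mathcal V.\tag{9}$$
Let $\mathcal E$ be the event on which (7)–(9) hold.

**Step 2: parts (a) and (c).** Work on $\mathcal E$ and put $X=N^{1/2}PN^{1/2}$. By (8),
$$I-X\succeq\Sigma/2\succeq I/(2\lambda).\tag{10}$$
Thus $N\preceq\{1-1/(2\lambda)\}A_{s_0}$. Moreover, $X\preceq2N$ and $N^{1/2}V_{s_0}^{-1}N^{1/2}=X(I-X)^{-1}$. It follows that, for $0<s\le s_0$,
$$A_s\preceq2\lambda V_s,\qquad V_s\succeq V_{s_0},\qquad \operatorname{tr}(NV_s^{-1})\le4\tau.\tag{11}$$
Since $\phi(s_0)>0$, we have $1-(p+4\tau)/n\le\hat s\le s_0$. Part (a) follows from (7) and (11).

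Write $V=V_{s_0}$. Expanding the product gives $V=VPV+N^{1/2}(I-X)N^{1/2}$. By (10),
$$\|v\|_V^2\ge v^\top VPVv+\tfrac12v^\top N\Sigma v\ge\tfrac12|PVv|^2+\tfrac12\|Nv\|_\Sigma^2 .$$
Split $x=Nv$ into $x_{\mathcal V}\in\mathcal V$ and $x_\perp\in\mathcal V^\perp$. Since $\Sigma\succeq I/2$ on $\mathcal V^\perp$,
$$|x_\perp|^2\le2\|x\|_\Sigma^2,\qquad |x_{\mathcal V}|^2\le\lambda\|x\|_\Sigma^2,\qquad |x_{\mathcal V}|\le|v|.$$
Now use the identity
$$v=PVv+\mu x+Ex_\perp+Ex_{\mathcal V}.$$
The first three terms have $\Sigma$-norm at most $C\|v\|_V$. By (9), the last term is an element of $2|v|\mathcal B$ plus a vector of Euclidean norm at most $\|x\|_\Sigma$. Since $V\preceq\hat\Sigma$ and $|v|^2\le2\|v\|_{\hat A}^2$, this proves (c).

The same decomposition, together with $|v|^2\le4\lambda\|v\|_V^2$, shows that $|g_j^\top v|\le C\|v\|_V$ for all $v$. Consequently,
$$g_j^\top V_s^{-1}g_j\le C\qquad(0<s\le s_0).\tag{12}$$

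**Step 3: part (b).** Fix $g=g_{j'}\ne0$. Write $\Sigma^{-1}g=\gamma a$, where $|a|=1$ and $0<\gamma\le\sqrt\lambda$. Let $\Pi=I-aa^\top$. The vector $\xi=Za$ is standard Gaussian and independent of $Z\Pi$.

Let $H_s$ be the inverse of the compression of $V_s$ to $a^\perp$, extended by $H_sa=0$. It depends only on $Z\Pi$. Whenever this compression is positive definite at $s_0$, monotonicity gives a unique $s\in(0,s_0]$ such that
$$s=1-\frac{p-1+\operatorname{tr}(NH_s)}n.\tag{13}$$
This $s$ also depends only on $Z\Pi$. Write $H=H_s$. On $\mathcal E$, block inversion shows that $V_s^{-1}-H$ is positive semidefinite of rank one. In particular, (11) gives $s\ge1/2$.

Put $\eta=\Pi Z^\top\xi/(ns)$ and $\alpha=|\xi|^2/(ns)-1$. Then
$$V_sa=\Sigma a+\alpha a+\eta,\qquad V_sH\eta=\eta+(\eta^\top H\eta+a^\top\Sigma H\eta)\,a .$$
Subtract the second identity from the first and multiply by $\gamma g_j^\top V_s^{-1}$. This gives
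$$g_j^\top(V_s^{-1}-\Sigma^{-1})g=-\gamma\,g_j^\top H\eta-\big\{\gamma(\alpha-\eta^\top H\eta)-g^\top H\eta\big\}\,g_j^\top V_s^{-1}a.\tag{14}$$

We now condition on $Z\Pi$. The conditional variances and matrix norms below depend only on $Z\Pi$, and we bound their values on $\mathcal E$.

The variable $g_j^\top H\eta$ is centered Gaussian with variance $g_j^\top HA_sHg_j/(ns)$. By (11), (12) and $HV_sH=H$, this variance is at most $C\lambda/n$. With the required probability, therefore, $|g_j^\top H\eta|\le C\sqrt{\lambda\ell/n}$ for all $j$, including $j=j'$.

Next, $\alpha-\eta^\top H\eta=\xi^\top Q\xi-1$, where
$$Q=\frac{I_n}{ns}-\frac{ZHZ^\top}{(ns)^2}.$$
The nonzero eigenvalues of $ZHZ^\top/(ns)$ are those of $\Pi+H^{1/2}NH^{1/2}$. Equation (13) therefore gives $\operatorname{tr}Q=1$, so the quadratic term is exactly centered.

By (11), $H^{1/2}NH^{1/2}$ has norm at most $2\lambda$ and trace at most $4\tau$. Hence $\|Q\|_F\le C/\sqrt n$ and $\|Q\|\le C\lambda/n$. Since $n\ge\lambda^2\ell$, F3 gives $|\alpha-\eta^\top H\eta|\le C\sqrt{\ell/n}$ with the required probability. Also, $|g_j^\top V_s^{-1}a|\le C\sqrt\lambda$ by (11) and (12). Thus (14) is at most $C\lambda\sqrt{\ell/n}$ in magnitude.

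It remains to replace $s$ by $\hat s$. By (13) and the rank-one property,
$$0\le\phi(s)=\frac{1+\operatorname{tr}\{N(V_s^{-1}-H)\}}n\le\frac{1+2\lambda}n .$$
Since $\phi(s)-s$ is nondecreasing, $0\le s-\hat s\le3\lambda/n$. Then (11) gives $V_s\preceq\hat\Sigma\preceq(1+C\lambda^2/n)V_s$. By (12), replacing $V_s^{-1}$ with $\hat\Sigma^{-1}$ changes the bilinear form by at most $C\lambda^2/n\le C\lambda/\sqrt n$. This proves (b). ∎

### 6.3 Proof of Theorem 2

Since $b<d$, condition (6) makes $n$ a large multiple of both $b$ and $M\ell$. We may therefore assume
$$h\le\kappa/(18r_0).\tag{15}$$
We first show that the data are close to the typical sets of the true model.

**Lemma 2.** *If $\Omega$ is the true model and $(i,U,k)$ is admissible, then for all $t>0$,*
$$\mathbb P\big\{\operatorname{dist}(S_U,\mathcal A(\Omega;i,U,k))\ge t\big\}\le\exp\{-cn\min(t,t^2)\}.$$

*Proof.* Apply Theorem 1 to $(\Sigma_k,N_k,\lambda_k)$ with the vectors $e_j/\sqrt{\omega_{jj}}$, $j\in U$, and $\Sigma_ky/\sqrt{1+k}$. They are correctly normalized, by (2) and because $y^\top\Sigma_ky\le1+k$. The sample size is sufficient by (5). Since $\lambda_k\sqrt{1+k}\le2L$, Conditions 1–3 hold with probability at least $3/4$.

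Whiten the data on $U$, which preserves the metric, and write $S_U=Z^\top Z/n$ and $p=|U|$. Consider the matrices $Z_0$ whose sample covariance is typical and whose singular values lie in $[\sqrt n/2,2\sqrt n]$. They form a set of probability at least $1/2$.

If $\|Z-Z_0\|_F\le x\sqrt n$ with $x\le1/4$, then $|Zv|/|Z_0v|\in[1-2x,1+2x]$ for all $v\ne0$. The two sample covariances are then within distance $8x$. By F1 the claim holds for $t\le2$. After reducing $c$, it holds on any fixed bounded range of $t$.

For large $t$, a distance of at least $t$ forces $\|S_U\|$ or $\|S_U^{-1}\|$ to be at least $e^t/4$. By a $1/4$-net argument and F4, the probability of this is at most
$$9^p\big\{\mathbb P(\chi^2_n\ge ne^t/8)+\mathbb P(\chi^2_{n-p+1}\le8ne^{-t})\big\}.$$
The Chernoff bound for a $\chi^2_q$ tail at $xq$ is $(xe^{1-x})^{q/2}$. So the display is at most $e^{-cnt}$ once $t$ exceeds an absolute constant. ∎

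Fix $\Omega=\Sigma^{-1}$ and $i$. Call $U\supseteq\Gamma_i$ *$m$-simple* if some vector $v$ supported on $U$ satisfies
$$\|v\|_\Sigma^2\le m,\qquad |v_j|\ge\sqrt{\omega_{jj}}\quad\text{for all }j\in U\setminus\Gamma_i .$$

**Lemma 3.** *At most $(2d+1)^{9m}$ sets are $m$-simple.*

*Proof.* The vectors $y^{(j)}=\Omega e_j/\sqrt{\omega_{jj}}$ have unit $\Sigma$-norm, and $\langle v,y^{(j)}\rangle_\Sigma=v_j/\sqrt{\omega_{jj}}$. Start from $v$. While the current vector has an inner product larger than $1/3$ in magnitude with some $y^{(j)}$, subtract $\pm y^{(j)}/3$ with the matching sign.

Each step lowers the squared norm by at least $1/9$, so there are at most $9m$ steps. The sum $v^\circ$ of the subtracted terms thus has at most $(2d+1)^{9m}$ possible values. It satisfies $|v_j-v_j^\circ|\le\sqrt{\omega_{jj}}/3$ for every $j$. Hence it determines
$$U\setminus\Gamma_i=\{j\notin\Gamma_i:\ |v_j^\circ|>\sqrt{\omega_{jj}}/2\}.\qquad∎$$

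The next lemma connects the two preceding ones.

**Lemma 4.** *Let $(i,U,k)$ be the triple assigned to $\Omega,\Omega'$ in Section 3.3. Suppose their typical sets contain matrices within distance $x$ of each other. Put*
$$\theta=e^{2x}-1,\qquad K=256C_1^2r_0,\qquad m=KM\theta^2.$$
*Then $m\ge\max(1,k)$, and $U$ is $m$-simple for $(\Omega,i)$.*

*Proof.* Primes mark quantities computed from $\Omega'$ and the second matrix. By Lemma 1, $\hat A\preceq(1+\theta)\hat A'$ and $\hat A'\preceq(1+\theta)\hat A$. Also, $\hat\Sigma-\hat\Sigma'=\hat A-\hat A'$. Conditions 1 and 2 give
$$\|\hat y\|_{\hat A}^2\le8L,\qquad \|\hat y'\|_{\hat A'}^2\le8L,\qquad \|\hat y'\|_{\hat A}^2\le8(1+\theta)L.\tag{16}$$
By (1), Condition 2 and (15),
$$|\hat y_j'|\ge\frac\kappa2\sqrt{\omega_{jj}/r}\qquad(j\in\Gamma_i').\tag{17}$$

*The ratio of conditional variances.* Suppose $k\ge1$. Then
$$\|\hat y'\|_{\hat\Sigma}^2\le\|\hat y'\|^2_{\hat\Sigma'}+\theta\|\hat y'\|^2_{\hat A'}\le8(k+\theta L).$$
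Condition 3 splits $\hat y'=v^{(1)}+v^{(2)}$ with
$$\|v^{(1)}\|_\Sigma^2\le8C_1^2(k+\theta L),\qquad |v_j^{(2)}|\le h\sqrt{8(1+\theta)\omega_{jj}/L}.\tag{18}$$
At coordinate $i$ we have $\hat y_i'\ge\sqrt{\omega'_{ii}}/2$. By (2) and (18),
$$\omega'_{ii}/\omega_{ii}\le32(C_1+1)^2(k+\theta L)=r_0(k+\theta L)/2 .$$
Exchanging the models gives the same bound for the reciprocal. Since $i$ attains $r$ and $r_0k\le r$, we conclude that
$$r\le r_0\theta L,\qquad k\le\theta L.\tag{19}$$
In particular, $m\ge(\theta L)^2\ge k\ge1$.

The inequalities (19) and $m\ge1$ also hold when $k=0$ and $\theta\ge1$, because then $r<r_0$. We now distinguish three cases.

*Case 1: $\theta\ge1$.* Condition 1 and (16) give $\|\hat y'\|_\Sigma^2\le32\theta L$. By (17) and (19), the vector $2\sqrt r\,\hat y'/\kappa$ shows that $U$ is $m$-simple.

*Case 2: $\theta<1$ and $k\ge1$.* Here $r\le r_0L$, so (15) and (18) give $|v_j^{(2)}|\le(\kappa/4)\sqrt{\omega_{jj}/r}$. By (17), $|v_j^{(1)}|\ge(\kappa/4)\sqrt{\omega_{jj}/r}$ on $\Gamma_i'$. Also, $\|v^{(1)}\|_\Sigma^2\le16C_1^2\theta L$. By (19), the vector $4\sqrt r\,v^{(1)}/\kappa$ shows that $U$ is $m$-simple.

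*Case 3: $\theta<1$ and $k=0$.* By (1), $\hat\Sigma\hat y=e_i/\sqrt{\omega_{ii}}$ and $\hat\Sigma'\hat y'=e_i/\sqrt{\omega'_{ii}}$. Put $\rho=\sqrt{\omega_{ii}/\omega'_{ii}}\in[r_0^{-1/2},r_0^{1/2}]$ and $v=\hat y'-\rho\hat y$. Then $\hat\Sigma v=(\hat A-\hat A')\hat y'$, so
$$\|v\|_{\hat\Sigma}^2\le\theta\|v\|_{\hat A}\|\hat y'\|_{\hat A}\le\theta\sqrt{2L}\,\|v\|_{\hat\Sigma}\cdot4\sqrt L .$$
Thus $\|v\|_{\hat\Sigma}\le6\theta L$. By (16), $\|v\|_{\hat A}\le7\sqrt{r_0L}$. Condition 3 splits $v$ with
$$\|v^{(1)}\|_\Sigma\le6C_1\theta L,\qquad |v_j^{(2)}|\le7h\sqrt{r_0\omega_{jj}}.$$

For $j$ in the symmetric difference of $\Gamma_i$ and $\Gamma_i'$, exactly one of $y'_j$ and $\rho y_j$ is nonzero. Its magnitude is at least $\kappa\sqrt{\omega_{jj}/r_0}$. By Condition 2 and (15),
$$|v_j^{(1)}|\ge\big(\kappa/\sqrt{r_0}-9h\sqrt{r_0}\big)\sqrt{\omega_{jj}}\ge\frac\kappa2\sqrt{\omega_{jj}/r_0}.$$
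The vector $2\sqrt{r_0}\,v^{(1)}/\kappa$ therefore shows that $U$ is $m$-simple. The symmetric difference is nonempty, so applying (2) to this vector also gives $m\ge1$. ∎

*Proof of Theorem 2.* Let $\Omega$ be the true model. Suppose it fails to beat some $\Omega'$ with a different graph. Let $(i,U,k)$ be their triple and put
$$D=\operatorname{dist}(S_U,\mathcal A(\Omega;i,U,k)).$$
Both typical sets are within distance $D$ of $S_U$, so Lemma 4 applies with every $x>2D$. It follows that $KM(e^{4D}-1)^2\ge1$. Hence $D\ge t_0$, where $t_0=c/\sqrt M\le1$.

Choose $t=2^\nu t_0$, with $\nu\ge0$ an integer, such that $t\le D<2t$. Put $m=KM(e^{8t}-1)^2$. By Lemma 4, $m\ge\max(1,k)$ and $U$ is $m$-simple. By Lemma 3 and $|U\setminus\Gamma_i|\le b$, the triple belongs to a deterministic family $\mathcal F_t$ of admissible triples with
$$|\mathcal F_t|\le2md\,\min\{(2d+1)^{9m},\,d^b\}.$$
We take $\mathcal F_t$ to be empty if $m<1$.

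Let $\Phi=M+b/\log(2+b/M)$. We claim that
$$\log|\mathcal F_t|\le C\min(t,t^2)\,\Phi\log d.\tag{20}$$
For $t\le1$ this follows from $m\le CMt^2$. For $t>1$ we have $m\le KMe^{16t}$ and $\log(2m)\le CtM$, and there are two possibilities:

- If $e^{32t}\le2+b/M$, then $m\le KM\sqrt{2+b/M}\le C\Phi$.
- Otherwise $32t\ge\log(2+b/M)$, and so $b\le32t\Phi$.

In both cases $\min(m,b)\le Ct\Phi$, which proves (20).

By Lemma 2, (20) and (6), the probability that $\Omega$ is not a winner is at most
$$\sum_{t=2^\nu t_0}|\mathcal F_t|\,e^{-cn\min(t,t^2)}\le\sum_{\nu\ge0}\exp(-c\,2^\nu nt_0^2/2)\le\delta/2 .$$

Finally, apply Theorem 1 on each true neighborhood $\Gamma_i$, with $\lambda=L$ and the vectors $e_j/\sqrt{\omega_{jj}}$. Here $\lambda\tau\le M$ by (2) and (3). By (1), row $i$ of $(\Sigma_{\Gamma_i})^{-1}$ agrees with row $i$ of $\Omega$.

Outside a further event of probability $de^{-2\ell}\le\delta/2$, we therefore have $|\tilde\omega_{ij}-\omega_{ij}|\le h\sqrt{\omega_{ii}\omega_{jj}}$ for all $i$ and $j\in\Gamma_i$. The true matrix is then an allowed choice of $\hat\Omega$. Every allowed choice has $\hat\omega_{ii}\le\omega_{ii}(1+h)/(1-h)\le2\omega_{ii}$. Hence $|\hat\omega_{ij}-\omega_{ij}|\le3h\sqrt{\omega_{ii}\omega_{jj}}$. ∎

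### 6.4 Proofs of the Lower Bounds

We use the second moment method [10]. Compare $n$ observations from $\mathcal N(0,I)$ with a mixture of the laws of $n$ observations from $\mathcal N(0,I+\Delta)$, where $\Delta$ is random and $\|\Delta\|<1$. Gaussian integration gives
$$1+\chi^2=\mathbb E\det(I-\Delta\Delta')^{-n/2},\tag{21}$$
where $\Delta'$ is an independent copy of $\Delta$. Suppose every graph in the mixture differs from the null graph. Then recovery with probability $3/4$ requires total variation distance at least $1/2$, and hence $\chi^2\ge1$.

*Proof of Theorem 3.* We bound the two terms separately.

*The noise term.* Take $\Sigma_x=(2/B)I$ under the null. Under the alternative, choose $\{i,j\}$ uniformly from $\lfloor d/2\rfloor$ disjoint pairs and set
$$\Sigma_x=(2/B)\{I+\kappa(e_ie_j^\top+e_je_i^\top)\}.$$
These models satisfy Assumption 1 and $\|\Omega_x\|\le B$. The observed correlation is $\kappa'=\kappa/(1+\Lambda/2)$, and (21) gives
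$$\chi^2=\frac{(1-\kappa'^2)^{-n}-1}{\lfloor d/2\rfloor}.$$
So $\chi^2\ge1$ requires $n\ge cM\log d$.

*The degree term.* We may assume $d\ge10$, since smaller values are absorbed into $c$. Put $p=b+1$. Let $v$ be supported on a set $T$ of size $p$, with independent entries uniform on $[-2,-1]\cup[1,2]$. Compare the precision matrices $I$ and $I+vv^\top$. The second has degree $b$ and nonzero partial correlations of magnitude at least $1/2$.

Multiplying both matrices by $B/(1+4p)$ enforces the norm bound. Adding noise cannot increase total variation, so it suffices to treat clean data, for which this scaling is irrelevant. Then (21) becomes
$$1+\chi^2=\mathbb E(1-X)^{-n/2},\qquad X=\frac{\langle v,v'\rangle^2}{(1+|v|^2)(1+|v'|^2)}.$$

Suppose first that $p\le d^{1/3}$. Choose $T$ uniformly and put $O=|T\cap T'|$. We have $X\le4O/p$ and $X\le4p/(1+4p)$. By convexity, $-\log(1-X)\le2X\log(1+4p)$. If $n\le p\log d/\{24\log(1+4p)\}$, then
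$$1+\chi^2\le\mathbb E\,d^{O/6}\le(1+pd^{-5/6})^p\le\exp(d^{-1/6})<2 .$$
The second inequality bounds the hypergeometric moment generating function by the binomial one.

Suppose next that $p>d^{1/3}$. It is then enough to prove $n\ge cb$. Fix $T$, and let $\varphi$ be the angle between $v$ and $v'$, so that $1-X\ge\sin^2\varphi$.

Given $v$, the event $\sin\varphi\le x$ places $v'$ in a cylinder of radius $2x\sqrt p$ and length $4\sqrt p$. The density of $v'$ is at most one, so this event has probability at most $(Cx)^b$. Summing over dyadic values of $x$, for $n\le b/2$ and a small absolute constant $x_0$, gives
$$\mathbb E\big[\sin^{-n}\varphi\,;\ \sin\varphi\le x_0\big]\le1/4 .$$

On the complementary event, $\sin^{-n}\varphi\le\exp(Cn\cos^2\varphi)$. Given the magnitudes of the entries, $\cos\varphi$ is a Rademacher sum of variance at most $4/p$. The expectation of this exponential is thus at most $3/2$ when $n\le cb$. Hence $\chi^2<1$ for such $n$. ∎

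*Proof of Theorem 4.* Put $p=b-1$. In $\mathbb R^{p+2}$ define
$$z=(1,-1,1,1,\dots,1),\qquad a=(1,1,0,\dots,0)/\sqrt2,$$
$$v=\sqrt{2/(3p)}\,(0,0,\varepsilon_1,-\varepsilon_1,\dots,\varepsilon_{p/2},-\varepsilon_{p/2}),$$
where the $\varepsilon_l$ are independent uniform signs. These three vectors are orthogonal, and $|v|^2=2/3$.

The null model is $\Omega_0=I+zz^\top$. Its graph is complete, with partial correlations of magnitude $1/2$. The alternative has covariance $\Omega_0^{-1}+av^\top+va^\top$, whose inverse is
$$\Omega_v=\Omega_0+2aa^\top+3vv^\top-3(av^\top+va^\top).$$
The $(1,2)$ entry of $\Omega_v$ is zero. The entries at all other pairs have magnitude at least $1-\sqrt{3/p}\ge3/4$, and the diagonal entries are at most $3$. So both models satisfy Assumption 1, and their graphs differ.

Let $\Sigma_u$ be $\Lambda/6$ times the orthogonal projection onto $z^\perp$. Both covariances leave $z^\perp$ invariant, and their eigenvalues there are at least $1-\sqrt{2/3}>1/6$. Hence $\Sigma_u\preceq\Lambda\Sigma_x$ in both models.

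After whitening under the null, $\Delta=(av^\top+va^\top)/(1+\Lambda/6)$. Put $X=\langle v,v'\rangle/(1+\Lambda/6)^2$, so that $|X|\le2/3$. Then (21) gives
$$1+\chi^2=\mathbb E(1-X)^{-n}\le\mathbb E\,e^{2n|X|}.$$
Since $\langle v,v'\rangle$ is a Rademacher sum of variance at most $1/p$, the right side is less than $2$ when $n\le c(1+\Lambda)^2\sqrt b$. ∎
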